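# Exact and Private Counterfactual Explanations for Packing Decisions with Polylogarithmic Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation tells an individual how her own data would have had to differ for a decision to change. When people compete for resources, such an explanation can disclose someone else's data exactly. We show that this can be avoided in every packing model whose capacities are large compared with any one person's needs. We give a randomized decision rule that is always feasible, is near-optimal, and answers every individual's counterfactual questions about her own outcome exactly, for the random seed that was used. All the answers together are differentially private. For public constraints, private weights, and fixed accuracy and $\varepsilon$, the required capacity is polylogarithmic in the numbers of individuals and resources, the largest weight, and $1/\delta$. Earlier general bounds grow as the square root of the number of resources, even without explanations. A second rule also hides resource needs, with an additive guarantee, and needs polylogarithmic capacity when each person has polynomially many options. Finally, we prove that the capacity must grow with the number of individuals, and that weights must be bounded. With unbounded weights and small $\delta$, private selection can be nearly optimal, but privately explained selection essentially cannot beat a lottery.

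## 1 Introduction

Organizations that allocate appointments, housing, or funding by optimization face two demands under the General Data Protection Regulation (GDPR). They are expected to explain a decision to the person affected, and they must protect the data of everyone else. Counterfactual explanations [Wachter *et al.*, 2017] appear to meet both. Korikov *et al.* [2021] showed how to compute them for optimization models when only the questioner's own objective weight may change, and gave the privacy of others as a reason for that restriction.

For example, suppose a clinic treats the $B$ patients of highest acuity. A rejected patient asks why, and is told the least acuity at which she would have been treated. The answer mentions nobody else. Yet it is exactly the acuity of the last patient admitted. Adding noise to the answer is not a satisfactory repair, since it would no longer be the true threshold.

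In this paper, we ask whether a decision can be nearly optimal, exactly explained, and private all at once. We study packing models with $n$ individuals and $m$ resources of capacity $B$, where no individual needs more than one unit of any resource. Privacy means $(\varepsilon,\delta)$-differential privacy against all other individuals, who may pool their explanations. For fixed $\varepsilon$ and accuracy $\alpha$, we prove the following.

1. If each person's private data fits in $b$ bits, a $1-\alpha$ fraction of the optimum is achievable with capacity $\sqrt b\cdot\mathrm{polylog}(nmb/\delta)$ (Theorem 1). For one private weight per person, polylogarithmic capacity suffices (Corollary 1).
2. If each person has at most $2^b$ options with values in $[0,1]$, a capacity of the same form gives expected loss at most $\alpha n$, however much private data she has (Theorem 2).
3. For small $\delta$, a $0.99$-approximation needs capacity $\Omega(\sqrt b)$, and needs $\Omega(\sqrt{\log n})$ even with single weights (Theorem 3).
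4. With unbounded integer weights, selecting $B$ of $n$ people privately is nearly free for large $B$. Explaining the selection privately limits the approximation ratio to $B/n+n\delta$ (Theorem 4).

The best general bound we know for private packing decisions, without explanations, is capacity $\tilde O(\sqrt m/(\alpha\varepsilon))$ for loss $\alpha n$ [Huang and Zhu, 2018]. For single weights, or polynomially many options, our results improve the dependence on $m$ exponentially, at the price of a worse dependence on $\alpha$.

Sections 2 and 3 give background and definitions. Section 4 reduces the problem to computing prices privately, and Sections 5 and 6 compute them. Section 7 contains the lower bounds. We close with limitations and related work.

## 2 Background

### 2.1 Counterfactual Explanations for Optimization

Consider the problem $\max\{c\cdot x:x\in X\}$, where individual $j$ has a variable $x_j$ and a weight $c_j\in\mathbb N_0$. A *foil* is an alternative outcome, such as $x_j\ge m_0$. A *nearest counterfactual explanation* is a smallest change to the parameters that brings the foil about. When only $c_j$ may change, Korikov *et al.* [2021] find it with one additional solve for a weighted sum of binary variables (WSBV), and by binary search for a weighted sum of integer variables (WSIV). In both cases the answer is a threshold on $c_j$ that is determined by the weights of other people.

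### 2.2 Differential Privacy

Random variables $Y,Y'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[Y\in Z]\le e^\varepsilon\Pr[Y'\in Z]+\delta$ for every event $Z$, and vice versa. We use two standard facts [Dwork and Roth, 2014]. The property is preserved when the same randomized map is applied to both variables. Also, chaining it twice gives $(2\varepsilon,(1+e^\varepsilon)\delta)$-indistinguishability.

A person's own outcome must be allowed to depend on her data. *Joint* differential privacy [Kearns *et al.*, 2014] therefore protects her data only against what everybody else receives.

## 3 Problem Definition

**Definition 3.1** (Packing model). *Each individual $j\in[n]$ has a private type $t_j$ from a public set $T_j$. A type is a finite list of options. Option $o$ has a value $v_o\ge0$ and a usage vector $a_o\in[0,1]^m$. Every list contains a null option with zero value and zero usage. A solution chooses one option per individual, with total usage at most $B$ on every resource. The largest total value is $\mathrm{OPT}(t)$.*

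Unequal capacities reduce to this case by scaling rows. A WSBV problem with packing constraints gives each person one non-null option, with private value $c_j$ and public usage. In appointment scheduling, the options are dates, each needing certain staff and rooms. Being seen $x_j$ days before the horizon has value $c_jx_j$, which gives a WSIV problem.

A *rule* maps the types $t$ and a secret random seed $r$ to a feasible solution $x(t,r)$. The *response* of $j$ is the function

$$\varphi_j(t_j')=x_j\big((t_j',t_{-j}),r\big),\qquad t_j'\in T_j .$$

It records what $j$ would have received under any other data of her own, with everything else, including the seed, unchanged. It therefore determines her nearest counterfactual explanation for every foil on her own outcome and every distance measure.

**Definition 3.2** (Privacy). *A rule has $(\varepsilon,\delta)$-private decisions if, whenever $t$ and $t'$ differ only in the type of one individual $i$, the tuples $(x_j)_{j\ne i}$ under $t$ and $t'$ are $(\varepsilon,\delta)$-indistinguishable. It has $(\varepsilon,\delta)$-private explanations if the same holds for $(\varphi_j)_{j\ne i}$.*

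The second property implies the first, because $x_j=\varphi_j(t_j)$.

### 3.1 Restrictions

1. The constraints are packing constraints, and anyone may be given the null option.
2. We design the rule as well as its explanations. The exact optimizer generally does not have private decisions, so some randomization is unavoidable.
3. A counterfactual changes the data of one person. It may change several of her parameters, including those in the constraints.

Throughout, $\alpha,\varepsilon,\delta\in(0,1]$, $b\ge1$, and

$$\lambda=\ln\frac{2nmb}{\alpha\varepsilon\delta},\qquad \eta=\frac{\alpha}{200},\qquad \varepsilon_0=\min\{\varepsilon/2,\eta\},\qquad B_0=(\tfrac12-10\eta)B .$$

Algorithms are described in exact real arithmetic.

## 4 From Private Prices to Exact Explanations

### 4.1 Private Tests

Our algorithms learn about the data only through noisy yes/no tests. The following lemma charges a person only for tests that involve her and return yes. It is a version of the individual charging principle of Gupta *et al.* [2010] and Kaplan *et al.* [2021].

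**Lemma 1.** *Let $\Lambda\ge1$, $C\ge0$, $0<\varepsilon'\le1$, and $\theta=\varepsilon'/(10\sqrt{(C+\Lambda)\Lambda})$. Let $P,P'$ be two laws of a bounded-length sequence of bits, with a common stopping rule. Suppose the log-odds of each next bit under $P$ and $P'$ differ by at most $\theta w$, where $w\in[0,1]$ is determined by the earlier bits. Suppose also that, on every sequence, the sum of $w$ over the bits equal to 1 is at most $C$. Then $P$ and $P'$ are $(\varepsilon',e^{-\Lambda})$-indistinguishable.*

*Proof.* Put $q=2\Lambda/\varepsilon'$ and $\kappa=5q^2\theta^2$. Then $q\ge1$, $\kappa\le q\theta\le1/5$, and $\kappa C\le\Lambda$.

Fix a history. Let the next bit $I$ equal 1 with probability $\pi$ under $P$, and let its log-odds under $P'$ be larger by $d$, where $|d|\le\theta w$. The one-step likelihood ratio is $\ell=(1-\pi+\pi e^d)e^{-dI}$. Hence

$$\mathbb E_P[\ell^qe^{-\kappa wI}]=(1-\pi+\pi e^d)^q(1-\pi+\pi e^{-qd-\kappa w})\le\exp\!\Big(\pi\big[q(e^d-1)+e^{-qd-\kappa w}-1\big]\Big).$$

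Since $e^z\le1+z+z^2$ for $|z|\le1$, the bracket is at most

$$qd^2-\kappa w+(qd+\kappa w)^2\le q\theta^2w-5q^2\theta^2w+4q^2\theta^2w\le0 .$$

The product of the factors $\ell^qe^{-\kappa wI}$ is thus a supermartingale, and $\mathbb E_P[(P/P')^q]\le e^{\kappa C}$. By Markov's inequality, $P/P'>e^{\varepsilon'}$ has $P$-probability at most $e^{\kappa C-q\varepsilon'}\le e^{-\Lambda}$. The same holds with $P$ and $P'$ exchanged. ∎

Call a pair $e=(j,t_j')$ with $t'_j\in T_j$ a *record*. For a function $f$ on records and a set $S$, write $f(S)=\sum_{e\in S}f(e)$. A *policy* assigns to each record a distribution over its options. We write $f_k(e)$ for the expected usage of resource $k$ under the policy.

A *calibrator* with bounds $M\ge nm$ and $C$ receives a set $S$ of at most $n$ records and returns a policy. It accesses $S$ only through at most $M$ tests. Set

$$\beta=\frac{\eta\varepsilon_0\delta}{30M},\qquad\Lambda=\ln\frac1\beta,\qquad\theta=\frac{\varepsilon_0}{10\sqrt{(C+\Lambda)\Lambda}},\qquad G=1+\frac{2\Lambda}\theta. \tag{1}$$

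A *test* has a statistic $g=\pm f(S)+g_0$. The sign, the number $g_0$, and the $[0,1]$-valued function $f$ depend only on earlier outcomes. The test *fires* with log-odds $\theta(g-1)-\Lambda$. The *charge* of a record $e$ is the sum of $f(e)$ over the tests that fire. We require that every charge be at most $C$ on every sequence of outcomes.

By Lemma 1, adding one record to $S$ leaves the outcomes, and hence the policy, $(\varepsilon_0,\beta)$-indistinguishable. Call a run *accurate* if no test with $g\le1$ fires and every test with $g\ge G$ fires. A run is inaccurate with probability at most $M\beta$.

### 4.2 The Rule

For an explanation to be exact, the terms offered to a person should not move when her own data does. We obtain this by the sample splitting of Goldberg *et al.* [2001].

1. Assign each individual to one of two halves by an independent fair coin.
2. Run the calibrator on the true records of each half, with independent randomness.
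3. Each individual independently draws a *request* from the policy computed on the other half.
4. Within each half, process individuals in index order. Grant the request, unless the earlier members of that half already hold more than $B/2-1$ of some resource. In that case assign the null option.

The result is always feasible. The next lemma uses the fact that privacy prevents overfitting [Dwork *et al.*, 2015a] to show that each policy also suits the half it has not seen.

**Lemma 2.** *Suppose $\Lambda\le\eta^2B$, and every accurate run on a set $S$ returns a policy with $f_k(S)\le(\frac12-7\eta)B$ for all $k$. Then the rule has $(\varepsilon,\delta)$-private explanations.*

*Moreover, fix an optimal solution. With probability at least $1-\eta\delta$, both runs are accurate and the following hold for every resource $k$ and each half $S$, where $f$ is the policy computed on $S$ and $S'$ is the other half:*

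1. *$|f_k(S')-f_k(S)|\le4\eta B$.*
2. *The optimal solution uses at most $(\frac12+2\eta)B$ of resource $k$ on $S'$.*
3. *The total $Y_k$ requested by $S'$ satisfies $|Y_k-f_k(S)|\le6\eta B$, and all requests are granted.*

*Proof.* Let $\xi_j=1$ if $j$ is in the half $S$, and $\xi_j=-1$ otherwise. Let $\omega$ be the output of the calibrator on $S$. Let $P_\pm$ be the law of $(\omega,\xi_1,\dots,\xi_{j-1})$ given $\xi_j=\pm1$. These laws are $(\varepsilon_0,\beta)$-indistinguishable.

The set $Z=\{P_+>e^{2\varepsilon_0}P_-\}$ satisfies $P_+(Z)\le e^{-\varepsilon_0}P_+(Z)+\beta$. Thus $P_-(Z)\le P_+(Z)\le2\beta/\varepsilon_0$, and symmetrically with the signs exchanged. So the event $A_j$ that the likelihood ratio lies in $[e^{-2\varepsilon_0},e^{2\varepsilon_0}]$ fails with probability at most $4\beta/\varepsilon_0$. This event is determined by $(\omega,\xi_{<j})$, and on it $|\mathbb E[\xi_j\mid\omega,\xi_{<j}]|\le\tanh\varepsilon_0\le\eta$.

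The numbers $w_j=f_k(j,t_j)\in[0,1]$ are determined by $\omega$. On $A_j$ we therefore have $\mathbb E[e^{\pm\eta\xi_jw_j}\mid\omega,\xi_{<j}]\le e^{2\eta^2w_j}$. For either sign, $\prod_j\mathbf 1_{A_j}e^{\pm\eta\xi_jw_j-2\eta^2w_j}$ has expectation at most 1. By Markov's inequality, except with probability $4n\beta/\varepsilon_0+2m\beta$, every $k$ satisfies

$$|f_k(S)-f_k(S')|\le2\eta\big(f_k(S)+f_k(S')\big)+\Lambda/\eta .$$

On an accurate run $f_k(S)\le B/2$, so the left side is at most $3\eta B/(1-2\eta)\le4\eta B$. This is statement 1.

A sum $Y$ of independent $[0,1]$ variables with mean at most $B$ satisfies $\mathbb Ee^{\pm\eta(Y-\mathbb EY)}\le e^{\eta^2B}$. Hence $|Y-\mathbb EY|\le2\eta B$ except with probability $2\beta$. Applied to the random split, this gives statement 2. Applied to the requests, it gives the bound in statement 3. Then $Y_k\le(\frac12-\eta)B\le B/2-1$, so step 4 never intervenes. The total failure probability is at most $2(M\beta+4n\beta/\varepsilon_0+6m\beta)\le\eta\delta$.

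For privacy, let $\varphi_j^\circ(t_j')$ be the request that $j$ would draw with type $t_j'$. Her policy does not depend on $t_j$. Neither do the requests of the earlier members of her half. Consequently $\varphi_j$ is either $\varphi_j^\circ$ or constantly null, and $\varphi=\varphi^\circ$ except with probability $\eta\delta$.

The tuple $\varphi^\circ$ is a function of the split, the two policies, and independent randomness. Changing one type removes one record and adds one in a single run. So $\varphi^\circ$ is $(2\varepsilon_0,3\beta)$-indistinguishable under this change. Passing to $\varphi$ adds at most $(1+e^{2\varepsilon_0})\eta\delta$ to the second parameter, which remains below $\delta$. ∎

The proof covers all $n$ responses, including that of the person whose data changes. The whole table of responses could be published.

## 5 Private Weights and Other Short Records

We first consider individuals whose private data is short, as when the constraints are public and only weights are private.

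**Theorem 1.** *There is an absolute constant $K$ with the following property. Suppose $|T_j|\le2^b$ for all $j$, and*

$$B\ge K\,\frac{\lambda^3\sqrt{b+\lambda}}{\alpha^2\min\{\alpha,\varepsilon\}} .$$

*Then there is a rule with $(\varepsilon,\delta)$-private explanations whose value is at least $(1-\alpha)\mathrm{OPT}(t)$ on every input, both in expectation and with probability at least $1-\delta$. It solves $O(n(b+\log n)/\alpha^2)$ linear programs, each with one variable per record and option.*

### 5.1 The Calibrator

Let $U$ be the public set of all records, and let $N=|U|\le n2^b$. We maintain a fictitious population $h\in\mathbb R_{>0}^U$ and write $f(h)=\sum_eh_ef(e)$.

Let $\mathrm{LP}(h)$ be the problem of choosing a policy that maximizes the expected value of this population, subject to $f_k(h)\le B_0$ for all $k$. A fixed deterministic solver returns an optimal policy and multipliers $p\ge0$, which we call prices. By complementary slackness:

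- (a) Every record uses only options that maximize $v_o-p\cdot a_o$.
- (b) If $p_k>0$, then $f_k(h)=B_0$.

We correct $h$ by multiplicative updates, as in Hardt and Rothblum [2010], until the policy loads the resources similarly on $h$ and on $S$. The difficulty is that a record may take part in polynomially many updates. We therefore sort records into *levels*, test each level separately, and promote a record once it has been charged too much. Intuitively, an average true record takes part in few updates, so each level holds at most half as many true records as the one before.

Set $L=\lfloor\log_2n\rfloor+1$ and $C_0=4(1+\ln N)/\eta^2$. Every record starts at level 1 with $h_e=1/N$. Repeat the following for at most $T=\lfloor nC_0\rfloor+1$ rounds.

1. Solve $\mathrm{LP}(h)$.
2. Go through the triples $(k,\ell,\sigma)\in[m]\times[L]\times\{\pm1\}$ until a test fires. For each, let $f$ equal $f_k$ on level $\ell$ and zero elsewhere, and test $g=\sigma\big(f(S)-e^{2\sigma\eta}f(h)\big)$. If none fires, return the current policy.
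3. For the test that fired, replace each $h_e$ by $h_e\exp(\sigma\eta f(e))$. Then move every record whose charge at its current level has reached $C_0$ to the next level, and reset its $h_e$ to $1/N$.

If the rounds run out, return the last policy. Records at level $L+1$ are never tested. This is a calibrator with $M=2mLT$ and $C=L(C_0+1)$.

### 5.2 Theoretical Results

**Lemma 3.** *An accurate run returns in step 2, and for every $k$,*

$$|f_k(S)-f_k(h)|\le(e^{2\eta}-1)f_k(h)+LG+1 .$$

*Proof.* Give record $e$ the potential $h_e-1-\ln h_e$ if $e\in S$, and $h_e$ otherwise. Potentials are nonnegative.

By convexity, $\exp(\sigma\eta f(e))-1\le(e^{\sigma\eta}-1)f(e)$. An update therefore changes the total potential of its level by at most

$$(e^{\sigma\eta}-1)f(h)-\sigma\eta f(S). \tag{2}$$

The run is accurate, so the test that fired had $g>1$. There are two cases.

- If $\sigma=1$, then $f(S)>1+e^{2\eta}f(h)$. Using $e^\eta-1\le\eta e^\eta$, (2) is at most $-\eta(1-e^{-\eta})f(S)$.
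- If $\sigma=-1$, then $e^{-2\eta}f(h)>1+f(S)$. Using $1-e^{-\eta}\ge\eta e^{-\eta}$, (2) is at most $-\eta e^{-\eta}(1-e^{-\eta})f(h)$.

In both cases the potential falls by at least $\frac{\eta^2}2\max\{f(S),1\}$.

Let $n_\ell$ be the number of records of $S$ that ever reach level $\ell$. All the records entering that level bring a total potential of at most $1+n_\ell\ln N$, and departures do not increase it. Thus

$$\sum_{\text{updates at level }\ell}\max\{f(S),1\}\le\frac{2(1+n_\ell\ln N)}{\eta^2}. \tag{3}$$

Each promoted record of $S$ contributes at least $C_0$ to $\sum f(S)$. If $n_\ell\ge1$, the right side of (3) is at most $n_\ell C_0/2$. Hence $n_{\ell+1}\le n_\ell/2$, which is trivial when $n_\ell=0$, and so $n_{L+1}=0$.

Summing (3) over the levels bounds the number of updates by $2(L+2n\ln N)/\eta^2\le nC_0<T$. The run therefore reaches a round in which no test fires. In that round every statistic is below $G$, so on each level $\ell\le L$,

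$$|f(S)-f(h)|\le(e^{2\eta}-1)f(h)+G .$$

Level $L+1$ contains no record of $S$ and has $h$-mass at most 1. Adding the levels proves the claim. ∎

*Proof of Theorem 1.* We have $\Lambda=O(\lambda)$, $L=O(\lambda)$, and $C=O(\lambda(b+\lambda)/\alpha^2)$. By (1), $LG=O(\lambda^3\sqrt{b+\lambda}/(\alpha\varepsilon_0))$. For large $K$, the hypothesis gives $LG+1\le\eta B$ and $\Lambda\le\eta^2B$.

By Lemma 3, an accurate run has $|f_k(S)-f_k(h)|\le3\eta B$. In particular $f_k(S)\le(\frac12-7\eta)B$, so Lemma 2 applies and gives privacy.

Now assume the event of Lemma 2, and consider a half $S'$ served at the prices $p$ computed on $S$. Let $u_j=\max_o(v_o-p\cdot a_o)\ge0$, where $o$ ranges over the options of $t_j$. By (b), $Y_k\ge(\frac12-19\eta)B$ whenever $p_k>0$. By (a), the value obtained on $S'$ is

$$\sum_{j\in S'}u_j+p\cdot Y\ \ge\ \sum_{j\in S'}u_j+(\tfrac12-19\eta)B\|p\|_1 .$$

Every option of $j$ has $v_o\le u_j+p\cdot a_o$. By statement 2, the value of the optimal solution on $S'$ is at most $\sum_{j\in S'}u_j+(\frac12+2\eta)B\|p\|_1$. The rule thus obtains at least a $1-42\eta$ fraction of it on each half. This happens with probability at least $1-\eta\delta$, which gives both guarantees. ∎

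**Corollary 1.** *Consider a WSBV or WSIV maximization problem that is a packing model with public usage vectors and private weights $c_j\in\{0,\dots,R\}$. The conclusion of Theorem 1 holds with $b=O(\log\log(R+2)+\log(2/\alpha))$. Each response is nondecreasing in $c_j$, so every foil $x_j\ge m_0$ is explained by one exact threshold, possibly infinite.*

*Proof.* Round positive weights down to powers of $1+\alpha/2$, treat the rounded weights as types, and use accuracy $\alpha/2$. Suppose rounded weights $\hat c<\hat c'$ lead to requests $x$ and $x'$. Adding the two optimality inequalities from (a) gives $(\hat c'-\hat c)(x'-x)\ge0$. A constantly null response is also nondecreasing. ∎

## 6 Private Weights and Resource Needs

The resources that a patient needs may be as sensitive as her acuity. Describing them can take $m$ bits, in which case Theorem 1 requires capacity about $\sqrt m$. For an additive guarantee, only the number of her options matters.

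**Theorem 2.** *There is an absolute constant $K$ with the following property. Let the sets $T_j$ be arbitrary, possibly infinite. Suppose every type has at most $2^b$ options, all values lie in $[0,1]$, and*

$$B\ge K\,\frac{\lambda^{3/2}\sqrt{b+\lambda}}{\alpha^{5/2}\min\{\alpha,\varepsilon\}} .$$

*Then there is a rule with $(\varepsilon,\delta)$-private explanations and expected value at least $\mathrm{OPT}(t)-\alpha n$ on every input. It uses $\mathrm{poly}(n,m,2^b,1/\alpha)$ operations.*

### 6.1 The Calibrator

Let $\mu=\eta/(b\ln2)$. At prices $p\ge0$, a record chooses option $o$ with probability proportional to $\exp((v_o-p\cdot a_o)/\mu)$. We implement this by maximizing $v_o-p\cdot a_o+\mu\gamma_o$. Here the $\gamma_o$ are independent standard Gumbel variables in the seed, one for each position in the individual's list. With one non-null option, the explanation reads: "You are served if your weight exceeds the price of the resources you need plus this offset."

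Set $s=\eta\mu$, $\rho=\eta\mu/4$, and $T=\lceil2/(\rho\eta)\rceil$. Start with $p=0$ and perform $T$ rounds as follows.

1. Test $g=f_k(S)-B_0$ for $k=1,\dots,m$, using the policy at the current prices. Whenever a test fires, add $s$ to $p_k$ and restart this step.
2. Once a full pass ends without firing, store $p$, and then replace it by $(1-\rho)p$.

Return the policy of a uniformly random stored vector. Let $C=3(1+\rho T)/s$ and $M=m(\lceil nC\rceil+T)$. If more than $M$ tests are called for, stop and use $p=0$.

### 6.2 Theoretical Results

Intuitively, each charge to a record lowers its utility, and only the slow decay in step 2 restores it. Define the smoothed utility and the expected payment

$$u_e(p)=\mu\ln\sum_o\exp\frac{v_o-p\cdot a_o}{\mu},\qquad\pi_e(p)=\sum_kp_kf_k(e).$$

**Lemma 4.** *For every record $e$ and prices $p\ge0$:*

1. *Both $u_e$ and $\pi_e$ lie in $[0,1+\eta]$, and the expected value of the chosen option is at least $u_e+\pi_e-\eta$.*
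2. *Adding $s$ to $p_k$ lowers $u_e$ by at least $se^{-\eta}f_k(e)$.*
3. *$u_e((1-\rho)p)-u_e(p)\le\rho(\pi_e(p)+\eta)\le2\rho$.*

*Proof.* The null option gives $u_e\ge0$. Also $u_e=\mathbb E[v_o]-\pi_e+\mu H$, where $H$ is the entropy of the choice and $0\le\mu H\le\eta$. Statement 1 follows.

For statement 2, note that $\partial u_e/\partial p_k=-f_k(e)$. During the increase, each option keeps at least a fraction $e^{-s/\mu}=e^{-\eta}$ of its probability.

For statement 3, let $F(z)=u_e(zp)$. Then $F'(1)=-\pi_e(p)$ and $F''(z)=\mathrm{Var}(p\cdot a_o)/\mu$, with $o$ drawn at prices $zp$. The normalizing sum is at least 1, so for $y\ge0$,

$$\Pr[zp\cdot a_o\ge1+\eta+y]\le2^be^{-(\eta+y)/\mu}=e^{-y/\mu}.$$

Hence $\mathbb E[(zp\cdot a_o)^2]\le2$, and $F''\le8/\mu$ on $[\frac12,1]$. Taylor's theorem gives $F(1-\rho)-F(1)\le\rho\pi_e+4\rho^2/\mu=\rho(\pi_e+\eta)$. ∎

*Proof of Theorem 2.* On every sequence of outcomes, $u_e$ starts below 2, stays nonnegative, and gains at most $2\rho T$ in total. By statement 2 of Lemma 4, every charge is at most $e^\eta(2+2\rho T)/s\le C$. So the procedure is a calibrator.

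We have $C=O(b/\alpha^3)$ and $\Lambda=O(\lambda)$. For large $K$, the hypothesis gives $G\le\eta B$ and $\Lambda\le\eta^2B$.

On an accurate run, each firing has $f_k(S)>B_0+1$. There are therefore at most $nC$ firings, and the limit $M$ is not exceeded. Every stored vector has $f_k(S)\le B_0+G\le(\frac12-9\eta)B$. Lemma 2 applies and gives privacy.

For the value, put $B_1=(\frac12-11\eta)B\le e^{-\eta}B_0$ and

$$\Psi(p)=\sum_{e\in S}u_e(p)+B_1\|p\|_1,\qquad\Pi(p)=\sum_{e\in S}\pi_e(p).$$

On an accurate run, price increases do not increase $\Psi$, by statement 2 of Lemma 4. By statement 3, a decay increases it by at most $\rho(\Pi(p)+\eta n-B_1\|p\|_1)$. Since $\Psi(0)\le2n$ and $\Psi\ge0$, averaging over the stored vectors gives

$$\operatorname{avg}\big(B_1\|p\|_1-\Pi(p)\big)\le\eta n+\frac{2n}{\rho T}\le2\eta n .$$

As $\Pi\le(1+\eta)n$, this also gives $\operatorname{avg}B\|p\|_1\le3n$. Define $D(p)=(\frac12+6\eta)B\|p\|_1-\Pi(p)$. It is nonnegative at each stored vector, and

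$$\operatorname{avg}D(p)\le2\eta n+17\eta\cdot3n=53\eta n. \tag{4}$$

Condition on the split and the two runs. Suppose the runs are accurate and statements 1 and 2 of Lemma 2 hold. By Lemma 4, the expected value requested by $S'$ is at least

$$\sum_{e\in S'}u_e+\Pi(p)-4\eta B\|p\|_1-\eta n .$$

Since $v_o\le u_e+p\cdot a_o$, the optimal solution has value at most $\sum_{e\in S'}u_e+(\frac12+2\eta)B\|p\|_1$ on $S'$. The difference is at most $D(p)+\eta n$.

By (4) and $D\ge0$, these cases contribute at most $108\eta n$ to the expected loss over both halves. The remaining cases contribute at most $\eta\delta n$, and so do refused requests. The total is below $\alpha n$. ∎

## 7 Lower Bounds

### 7.1 Capacity

The next result shows that the factor $\sqrt{b+\log n}$ in Theorem 1 is needed, and that the guarantee of Theorem 2 cannot be made multiplicative at the same capacity. It adapts the reduction of Huang and Zhu [2018] and the fingerprinting method [Bun *et al.*, 2014; Dwork *et al.*, 2015b].

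**Theorem 3.** *For all positive integers $B,d$, there are packing models of the following two kinds, each with $d$ resources:*

1. *$n=B(d+1)$, two options per type, and $|T_j|\le2^d$;*
2. *WSBV with public constraints, $n=B(2^d+d)$, and weights in $\{0,1,2d\}$.*

*In either model, if $\delta\le1/(100B)$ and a rule with $(\varepsilon,\delta)$-private decisions has expected value at least $0.99\,\mathrm{OPT}$ on all inputs, then $B\ge\sqrt d/(40\varepsilon)$.*

*Proof.* Let $A\in\{0,1\}^{B\times d}$ have column sums $s_k$. For each row $A_i$, create a large individual with usage $A_i$ and value $2d$. In model 2, create one individual for each row index and each possible row, and give weight 0 to all but the true one. For each resource, add $B$ small individuals of value 1 who need one unit of it.

Suppose a solution omits $r$ true large individuals and serves $q_k$ small ones on resource $k$. Then $B-s_k-q_k\ge-r$. Compared with serving all true large individuals and filling every resource, it loses

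$$2dr+\sum_k(B-s_k-q_k)\ \ge\ \sum_k|B-s_k-q_k| .$$

Since $\mathrm{OPT}\le3dB$, the estimates $F_k=1-q_k/B\in[0,1]$ satisfy $\mathbb E\sum_k|F_k-s_k/B|\le0.03d$. Changing a row changes at most two types, neither of a small individual. So $F$ is $(2\varepsilon,4\delta)$-indistinguishable under such a change.

Draw $y_1,\dots,y_d$ independently and uniformly from $[0,1]$, and draw independent $A_{ik}\sim\mathrm{Bernoulli}(y_k)$. Let $g_k(y)=\mathbb E[F_k\mid y_k=y]$. Differentiating the Bernoulli likelihood and integrating by parts gives

$$\mathbb E\Big[F_k\sum_i(A_{ik}-y_k)\Big]=\int_0^1y(1-y)g_k'(y)\,dy=\int_0^1(2y-1)g_k(y)\,dy\ge\tfrac16-\mathbb E|F_k-s_k/B| .$$

Thus the variables $Z_i=\sum_kF_k(A_{ik}-y_k)$ satisfy $\sum_i\mathbb EZ_i\ge0.13d$.

Define $Z_i'$ in the same way, but compute $F$ after independently redrawing row $i$. Then $Z_i'$ has mean zero and variance at most $d/4$. Its positive and negative parts have equal means, at most $\sqrt d/4$. Both variables are bounded by $d$ in absolute value. Applying privacy to the two parts gives

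$$\mathbb EZ_i\le(e^{2\varepsilon}-e^{-2\varepsilon})\sqrt d/4+8\delta d\le2\varepsilon\sqrt d+8\delta d .$$

Hence $2\varepsilon B\sqrt d\ge0.05d$. ∎

### 7.2 Unbounded Weights

Corollary 1 depends only slightly on the largest weight. This dependence cannot be removed, and in the clinic example it is caused entirely by the explanations. The proof follows the Ramsey method of Alon *et al.* [2019].

**Theorem 4.** *Consider selecting at most $B$ of $n$ individuals, where $1\le B\le n$ and $c\in\mathbb N_0^n$.*

1. *Some rule with $(\varepsilon,\delta)$-private decisions has expected value at least $\big(1-O(\ln^{3/2}(5/\delta)/(\varepsilon\sqrt B))\big)\mathrm{OPT}$ on all inputs.*
2. *If a rule with $(\varepsilon,\delta)$-private explanations has expected value at least $\gamma\,\mathrm{OPT}$ on all inputs, then $\gamma\le B/n+n\delta$. This holds even if only each single response is required to be private.*

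*Proof.* For statement 1, let $\Lambda=\ln(5/\delta)$, and take $\theta$ from Lemma 1 with $C=B$ and $\varepsilon'=\varepsilon$. Rank individuals by decreasing weight, breaking ties by index. Select each rank $r\le B$ independently with log-odds $\theta(B-r)-\Lambda$, and select nobody else.

Among the individuals other than $i$, only the best $B$ can be selected, and changing $c_i$ moves their ranks by at most one. Extending the formula to rank $B+1$ changes their joint law by at most $e^{-\Lambda}$ in total variation. Lemma 1 then gives privacy with parameters $\varepsilon$ and $(2+e^\varepsilon)e^{-\Lambda}\le\delta$.

The expected number of empty places is at most $\sum_{u\ge0}\min\{1,e^{\Lambda-\theta u}\}=O(\Lambda/\theta)$. Weights and selection probabilities both decrease with rank, so the relative loss is $O(\Lambda/(\theta B))$. This is the stated bound when $B\ge\Lambda$, and otherwise the claim is vacuous.

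For statement 2, assume $\gamma>B/n$, fix $0<\zeta<\gamma-B/n$, and use only weights that are powers of $\lceil n/\zeta\rceil$. For $w_1<\dots<w_n$ and $j\le r\le n$, give $j$ the weight $w_r$ and give the others the remaining weights in index order. Let $q_{j,r}(w)$ be the probability that $j$ is selected.

By Ramsey's theorem, there is an infinite set $H$ of weights on whose increasing tuples every $q_{j,r}$ varies by at most $\zeta$. Write $q_{j,r}$ for the values at one such tuple. Feasibility gives $\sum_jq_{j,j}\le B$. The other weights sum to at most $\zeta w_n$, so the guarantee gives $q_{j,n}\ge\gamma-\zeta$. Hence some $j\le r<n$ satisfy

$$q_{j,r+1}-q_{j,r}\ge(\gamma-\zeta-B/n)/n. \tag{5}$$

These two arrangements differ only in the order of $j$ and $i=r+1$.

Fix the weights of all other individuals in $H$, in the required order, leaving a long gap for $i$ and $j$. In the gap choose probes $z_1<\dots<z_{2^s}$ from $H$, with a further element of $H$ between any two. For each dyadic interval $I$ of at least two probes, let $Z_I$ be the average of $\varphi_j$ on its right half minus the average on its left half.

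Bessel's inequality for the Haar system gives $\sum_I|I|Z_I^2\le4\cdot2^s$, while $\sum_I|I|=s2^s$. So for any fixed value of $c_i$, some $I$ has $\mathbb E|Z_I|\le2/\sqrt s$.

Now move $c_i$ to an element of $H$ between the two halves of this $I$. Then $\mathbb EZ_I\ge q_{j,r+1}-q_{j,r}-2\zeta$. Since $|Z_I|\le1$, privacy of $\varphi_j$ gives $\mathbb EZ_I\le2e^\varepsilon/\sqrt s+\delta$. Combine these with (5), and let $s\to\infty$ and then $\zeta\to0$. ∎

For example, fix $\varepsilon$ and take $B=\lfloor\sqrt n\rfloor$ and $\delta=n^{-2}$. Private decisions achieve a $1-o(1)$ fraction of the optimum. Privately explained decisions can guarantee only $o(1)$.

## 8 Discussion and Limitations

Our explanations are exact statements about the rule that made the decision. An auditor who holds the seed can change the questioner's data, rerun the rule, and confirm the answer. They are not statements about the exact optimizer, whose thresholds may differ. The seed must be kept secret from the individuals.

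The capacity bounds are asymptotic. Their constants and powers of $1/\alpha$ are too large for a small clinic. Our lower bounds leave a polylogarithmic gap and do not settle the dependence on $\alpha$.

The proofs use prices and the null option. They do not cover precedence constraints, arbitrary logical constraints, or an obligation to serve everyone. For scheduling, the approximation guarantee concerns the weighted time gained before the horizon, rather than weighted completion time.

Finally, two people with identical data may fall into different halves and face different prices. Whether this is acceptable depends on the application, as it does for other lotteries.

## 9 Related Work

Counterfactual explanations for optimization have been extended to several weights [Korikov and Beck, 2021], to linear programs [Kurtz *et al.*, 2026], and to constraint parameters of integer programs [Engelhardt *et al.*, 2025]. General integer versions are $\Sigma_2^p$-hard [Engelhardt *et al.*, 2025; Grüne *et al.*, 2026]. That work explains an exact optimizer and is concerned with computation rather than disclosure.

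In machine learning, explanations are known to leak training data and model parameters [Pawelczyk *et al.*, 2023; Otto *et al.*, 2026; Oksuz *et al.*, 2026], and private explanation methods have been proposed [Patel *et al.*, 2022]. There, individuals do not compete for shared capacity.

The closest results concern jointly private allocation. Hsu *et al.* [2014] use private ascending prices and obtain polylogarithmic capacity for matchings. For general packing, the bounds of Hsu *et al.* [2016] and Huang and Zhu [2018] are polynomial in $m$. The latter also give an exactly truthful variant that needs more capacity, and a $\sqrt m$ lower bound in a model that places no limit on the number of options. Theorem 2 is consistent with that bound, since $2^m$ options correspond to $b=m$.

Ghazi *et al.* [2025] showed that a fixed family of counting queries can be released with small relative error and polylogarithmic additive error. Lemma 3 obtains accuracy of that kind for queries that are regenerated by a linear program after every update. The impossibility of privately releasing thresholds over infinite domains is due to Bun *et al.* [2015] and Alon *et al.* [2019]. Theorem 4 parallels the resulting gap between private learning and private prediction [Naor *et al.*, 2023].

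## 10 Conclusion

Restricting an explanation to the questioner's own parameters does not by itself protect other people. For packing models with public constraints, bounded weights, and polylogarithmic capacity, that protection can be guaranteed while keeping explanations exact and decisions nearly optimal. With an additive guarantee and polynomially many options per person, it extends to private resource needs. Both a growing capacity and a bound on the weights are necessary for the first result. It remains open which models beyond packing allow the same combination.
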